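\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\hgt}{\operatorname{ht}}
\newcommand{\rk}{\operatorname{rk}}

\begin{document}

\title{Almost Linear Time Cluster Trees and Homology of Gaussian Kernel Density Estimates in Any Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Almost Linear Time Cluster Trees in Any Dimension}
\institute{}
\maketitle

\begin{abstract}
Let $f_h$ be a sum of $n$ Gaussian kernels of bandwidth $h$, centered at arbitrary points of $\R^d$. We compute, in time $dn^{1+o(1)}$, a cluster tree that lies between those of $f_h$ and $f_h+\epsilon f_{9h}$ at every level above the height of a single kernel. Connectivity is taken in $\R^d$, so modes and saddles away from the data are included. Thus a constant approximation factor in the bandwidth costs no polynomial overhead, in contrast to known algorithms for near neighbors and DBSCAN. The same algorithm builds a complex of size $n^{1+o(1)}$ that approximates the homology of the superlevel sets in any fixed number of degrees, with the same factor $9$. It also yields a consistent variant of Quick Shift.

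\keywords{Density Based Clustering \and Locality Sensitive Hashing \and Cluster Tree \and Mode Estimation \and Persistent Homology}
\end{abstract}

\section{Introduction}

Density-based clustering groups points by the regions of high density that contain them. The connected components of the superlevel sets of a density form its cluster tree, whose leaves are the modes. DBSCAN~\cite{dbscan} estimates one level of this tree. Mean Shift~\cite{meanshift} and Quick Shift~\cite{quickshift} climb a kernel density estimate (KDE) towards its modes, and Jiang~\cite{jiang-qs} proved that Quick Shift recovers the modes and can be used to recover the tree. In high dimension, direct implementations of all three take at least quadratic time.

Hashemian~\cite{source} proposed running Quick Shift with locality-sensitive hashing (LSH) to reach time $dn^{1+o(1)}$. That bound needs constant-factor neighbor queries and $(1\pm\epsilon)$ density queries in time $n^{o(1)}$, and the known tools provide neither. A $c$-approximate neighbor query costs $n^{\Theta(1/c^2)}$ with almost linear space~\cite{alrw}. The estimator of Charikar et al.~\cite{ckns} costs $n^{0.173+o(1)}$ per query at the lowest density a data point can have. Similarly, $c$-approximate DBSCAN, whose output lies between the exact clusterings at radii $r$ and $cr$~\cite{gantao}, is computed by LSH in time $n^{1+\Theta(1/c^2)}$~\cite{okkels}. Esfandiari et al.~\cite{emz} reach almost linear time, with a statistical guarantee for samples from a regular density.

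Moreover, the cluster tree of a KDE depends on more than its values at the data, since modes and saddles can lie far from every data point. Published algorithms take quasi-polynomial time just to find a point of nearly maximal density~\cite{llm,lmw}. The homology of KDE superlevel sets is also a standard tool of geometric inference~\cite{pwz}. For related filtrations, linear-size approximations are known in bounded doubling dimension~\cite{sheehy,bcos}, while the polynomial-size construction of~\cite{ckr} for high dimension loses a polylogarithmic factor in scale.

We show that almost linear time is achievable in the worst case, for the entire cluster tree and for the homology of its levels. For a dataset $X$ of $n$ points, put
\[
f_h(z)=\sum_{x\in X}e^{-\|z-x\|^2/h^2},\qquad g_h=f_h+\epsilon f_{9h}.
\]
In time $dn^{1+o(1)}$ we compute nested simplicial complexes $K_\lambda$ that lie in $\{g_h\ge\lambda\}$, for all $\lambda\ge1$. Two data points joined by a path in $\{f_h\ge\lambda\}$ are joined in $K_\lambda$, and every component of $\{f_h\ge\lambda\}$ is represented. The same holds for cycles of any fixed dimension (Theorems~\ref{thm:time} and~\ref{thm:main}). Since $g_h\le(1+\epsilon)f_{9h}$, this is always a constant-factor guarantee of the kind used for DBSCAN. Where $f_{9h}=O(f_h)$, as in the bulk of data of bounded intrinsic dimension, it is a $(1+O(\epsilon))$-approximation at the original bandwidth. To our knowledge, no almost linear algorithm with a constant factor was known, even for connected components. The result is asymptotic, and we make no claim of practical speed.

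The idea is as follows. Hashing is slow only when buckets fill up with distant points. The collision probability of our filters has a Gaussian tail, so an overfull bucket indicates a ball so heavy that a wider KDE is large on all of it. Inside such a ball any members of the bucket serve equally well, and we can discard all but $n^{o(1)}$ of them. To pass between buckets we change a few coordinates of the key at a time, which keeps the factor independent of the homological degree.

Several ingredients are borrowed. The filters are asymmetric spherical filters~\cite{bdgl,alrw}, composed with random Fourier features~\cite{rff} as in~\cite{christiani}; we do not claim their use in density estimation as new. Sampling at the rate of the kernel, and bounding false collisions by the density, come from~\cite{ckns}. Sparse graphs were built from LSH buckets in~\cite{his}. Averages of few points are Maurey's method~\cite{pisier}, whose use for KDE modes is discussed in~\cite{lmw}.

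\section{Preliminaries}

Throughout, $X\subset\R^d$ is a multiset of $n$ points, and balls are closed. We rescale so that $h=1$ and write $f=f_1$ and $g=g_1$. Note that $f_h$ is nondecreasing in $h$ and at most $n$. An integer $k\ge1$ is fixed; for clustering, $k=1$ suffices. We assume that $n$ is large in terms of $k$, and implied constants depend only on $k$. Real arithmetic, elementary functions and random sampling have unit cost.

Let $L=\ln n$ and $L^{-1/20}\le\epsilon\le1/2$, and set
\begin{gather*}
\eta=\epsilon/20,\qquad \delta=L^{-2},\qquad \ell=\lceil L^7\rceil,\qquad \beta=\lceil L^{10}\rceil,\qquad T=\lceil L^{2/3}\rceil,\\
A=\lceil e^{2L^{0.9}}\rceil,\qquad s=60\sqrt{\ln(1/\eta)},\qquad j=\lceil 64s^2/\eta\rceil .
\end{gather*}
An event is \emph{overwhelming} if it fails with probability at most $e^{-L^9}$. Any $\exp(O(L^8))$ such events hold together with probability at least $1-n^{-2}$.

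\subsection{Locality Sensitive Hashing}

Let $W=L^{4/3}$ and $d'=\lceil L^{13}\rceil$. Draw independent $\omega_1,\dots,\omega_{d'}\sim N(0,\frac2WI_d)$ and map $\R^d$ to the unit sphere by
\[
\Phi(z)=d'^{-1/2}\bigl(\cos\langle\omega_i,z\rangle,\ \sin\langle\omega_i,z\rangle\bigr)_{i\le d'}.
\]
Call $\Phi$ \emph{accurate} for $(z,x)$ if $\langle\Phi(z),\Phi(x)\rangle$ is within $1/W$ of its mean $e^{-\|z-x\|^2/W}$. For a fixed pair this is overwhelming, by Hoeffding's inequality.

\begin{definition}[Filter]
Let $\theta=\sqrt{W/T}$. A filter is a vector $\xi\sim N(0,I_{2d'})$. It \emph{selects} a point $z$ if $\langle\xi,\Phi(z)\rangle\ge\theta$. It \emph{admits} a ball $B(x,r)$ if $\langle\xi,\Phi(x)\rangle\ge(1-a)\theta$, where $a=(r^2+L^{0.9})/W$.
\end{definition}

Every point is selected with the same probability $q$. The Gaussian tail estimate gives $q\ge e^{-\theta^2/2}/L$.

\begin{lemma}\label{lem:filter}
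Fix $\Phi$ and a ball $D=B(x,r)$ with $0\le r^2\le2L$.
\begin{enumerate}
\item[(i)] A filter admits $D$ with probability at most $q(Ae^{r^2})^{1/T}$.
\end{enumerate}
Suppose also that $\Phi$ is accurate for $(z,x)$, and condition the filter to select $z$.
\begin{enumerate}
\item[(ii)] If $\|z-x\|\le r+1$, it admits $D$ with probability at least $1-e^{-L^{0.1}}$.
\item[(iii)] For every $z'\in B(z,1)$, it admits $D$ with probability at most $\pi_D(z')^{1/T}$, where
\[
\pi_D(z')=\min\bigl\{1,\ Ae^{r^2}\bigl(e^{-\|z'-x\|^2/4}+1/n\bigr)\bigr\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We have $a=o(1)$ and $(Le^{a\theta^2})^T=L^Te^{L^{0.9}}e^{r^2}$. The probability in (i) is at most $e^{-(1-a)^2\theta^2/2}\le qLe^{a\theta^2}$, which proves (i).

Let $\rho=\langle\Phi(z),\Phi(x)\rangle$. Then $\langle\xi,\Phi(x)\rangle=\rho\langle\xi,\Phi(z)\rangle+\sqrt{1-\rho^2}\,G$ for an independent standard normal $G$. In (ii) we have $1-\rho\le((r+1)^2+1)/W$. Hence $\rho-(1-a)\ge L^{0.9}/(2W)$ and $1-\rho^2\le6L/W$. The failure probability is therefore at most $\exp(-L^{0.8}/(48T))\le e^{-L^{0.1}}$.

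For (iii), put $\zeta=1-\rho$. A filter that selects $z$ and admits $D$ has inner product at least $(2-a)\theta$ with $\Phi(z)+\Phi(x)$, a vector of squared norm $2(2-\zeta)$. This is impossible if $\zeta=2$. Otherwise
\[
\frac{(2-a)^2}{4(2-\zeta)}\ge\frac{(1-a)(1+\zeta/2)}2\ge\frac12-a+\frac\zeta4,
\]
so the conditional probability is at most $Le^{(a-\zeta/4)\theta^2}$. Its $T$-th power is at most $L^Te^{L^{0.9}}e^{r^2}e^{-W\zeta/4}$. With $R=\min\{\|z-x\|,2\sqrt L\}$, accuracy gives
\[
W\zeta\ge W(1-e^{-R^2/W})-1\ge R^2-8L^{2/3}-1.
\]
Replacing $z$ by $z'$ changes $R^2$ by at most $4\sqrt L$. The factor $A$ absorbs all the error terms. \qed
\end{proof}

\subsection{Kernel Density Estimation}

The weights $w_z(x)=e^{-\|z-x\|^2}/f(z)$ form a distribution on $X$. Its mean $M(z)$ is the Mean Shift map. Define the ball
\[
C(z)=\{u:\ \|u-M(z)\|^2\le\|z-M(z)\|^2+\eta\}.
\]
The next lemma is a form of the usual ascent property of Mean Shift~\cite{meanshift}.

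\begin{lemma}\label{lem:kde}
Suppose that $f(z)\ge1/2$.
\begin{enumerate}
\item[(i)] $\sum_xw_z(x)\|x-z\|^2\le L+1$.
\item[(ii)] $f\ge f(z)$ on the segment $[z,M(z)]$, and $f\ge e^{-\eta}f(z)$ on $C(z)$.
\item[(iii)] If $\|u-z\|\le5\delta$, then $u\in C(z)$ and $\|M(u)-M(z)\|\le\sqrt\eta/2$.
\end{enumerate}
By rescaling, $f_c\ge e^{-\eta}f_c(z)$ on $B(z,5\delta)$ whenever $c\ge1$ and $f_c(z)\ge1/2$.
\end{lemma}

\begin{proof}
For $x\sim w_z$ we have $\E e^{\|x-z\|^2}=n/f(z)$ and $\E e^{\|x-z\|^2-\|x-u\|^2}=f(u)/f(z)$. Jensen's inequality gives $\E\|x-z\|^2\le\ln(n/f(z))$ and
\[
\ln f(u)\ge\ln f(z)+\|z-M(z)\|^2-\|u-M(z)\|^2.
\]
These imply (i) and (ii). The first part of (iii) follows from $\|z-M(z)\|\le\sqrt{L+1}$. The Jacobian of $M$ at $u$ is twice the covariance of $w_u$. On $B(z,5\delta)$ its norm is thus at most $2\ln(n/f(u))\le2(L+1)$, which gives the second part. \qed
\end{proof}

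We also use \emph{Maurey's bound}: if a random point $y$ has $\E\|y-z\|^2\le v$ for some $z$, then the average of $i$ independent copies has mean squared distance at most $v/i$ from $\E y$. For a finite set $S$, let $\Gamma(S)$ be the set of averages of $\ell$ points of $S$. Repetitions are always allowed in averages, so $S\subseteq\Gamma(S)$. If $S$ has diameter at most $L$, every point of $\conv S$ is within $\delta$ of $\Gamma(S)$.

\subsection{Cluster Trees and Complexes}

The cluster tree of a continuous function $p$ is described by its \emph{merge heights}~\cite{ebw}: $m_p(u,v)$ is the supremum of the levels $\lambda$ at which $u$ and $v$ are joined by a path in $\{p\ge\lambda\}$.

A \emph{complex} $K$ is a finite abstract simplicial complex whose vertices are points of $\R^d$. Its realization $|K|$ is sent to $\R^d$ by the map $\iota$ that is affine on each simplex; this map need not be injective. Through $\iota$ we regard cycles of $K$ as singular cycles in $\R^d$, with coefficients in any field. A simplex \emph{lies in} a set if its convex hull does.

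We need the carrier lemma in the following form (see~\cite{bjorner}). Assign to each simplex $\varrho$ of a complex of dimension less than $k$ a nonempty set $S_\varrho$ of vertices of $K$, increasing with $\varrho$. Suppose that all subsets of $S_\varrho$ of size at most $k+1$ are simplices of $K$. Then any two maps that send each $\varrho$ into the union of these simplices are homotopic in $|K|$. Indeed, that union is $(k-1)$-connected, so the homotopy extends one simplex at a time.

\section{Algorithm}

The set of \emph{levels} is $\Lambda=\{e^{i\eta}/2:\ i=0,1,\dots\}\cap[1/2,n]$. A \emph{table} at level $\lambda$ is built as follows.
\begin{enumerate}
\item Draw $\lceil\beta n/\lambda\rceil$ independent balls. Each has a uniform center in $X$ and an independent radius $r$ with $r^2=\min\{E,\ln(nL)\}$, where $E$ is a standard exponential.
\item Draw $\Phi$ and $T$ pools of $\lceil\beta/q\rceil$ filters each. A \emph{key} is a choice of one filter from each pool. It admits a ball if all its filters do, and its \emph{bucket} consists of the drawn balls that it admits.
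\item \emph{Keep} any $A^3$ balls of each bucket, or all of them if there are fewer.
\end{enumerate}
At most $(\beta+1)n/\lambda$ balls are drawn. For each such ball $D$ and every $z$,
\begin{equation}\label{eq:ball}
\frac{f(z)-1/L}{n}\le\Pr[z\in D]\le\frac{f(z)}n,\qquad \E e^{r^2}\le2L .
\end{equation}

The \emph{density oracle} uses $\beta$ independent tables at each level. In each table, a query $u$ forms a key from the first filter of each pool that selects $u$. The table votes yes if this key exists and either its bucket has at least $A^3$ balls, or at least $e^{-\eta/2}\beta$ of its kept balls contain $u$. The answer $\tilde f(u)$ is $e^\eta$ times the largest level with a majority of yes votes, or $0$ if there is none. We write $\tilde f_{4.5}$ for the same oracle at bandwidth $4.5$.

Algorithm~\ref{alg:main} also takes a complex $J$ that is to be included in the output. We require that $J$ has dimension less than $k$ and $N\le n^2$ simplices, each of diameter at most $L$. To cluster the data, take the data points as the vertices of $J$, with no edges.

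\begin{algorithm}[ht]
\caption{Level-set complex}\label{alg:main}
\textbf{Input:} Dataset $X$, accuracy $\epsilon$, complex $J$\\
\textbf{Output:} Complex $K\supseteq J$ with a height for each simplex
\begin{algorithmic}[1]
\For{each level $\lambda\in\Lambda$}
\State Build a table. The \emph{hubs} of a key are all averages of $j$ centers of its kept balls.
\For{each key $b$ with a nonempty bucket}
\State $V(b)\gets$ the hubs of all keys that differ from $b$ in at most $k+1$ positions
\EndFor
\For{each simplex $\tau\in J$}
\State $V(\tau)\gets\Gamma(\tau)$ and the hubs of all keys admitting $B(y,0)$ for some $y\in\Gamma(\tau)$
\EndFor
\State Add to $K$ all subsets of each $V(b)$ and $V(\tau)$ of size $\le k+1$ and diameter $\le L$.
\EndFor
\State Build the oracles $\tilde f$ and $\tilde f_{4.5}$ with fresh randomness.
\State $\hgt(\sigma)\gets e^{3\eta}\min_{u\in\Gamma(\sigma)}\max\{\tilde f(u),\eta\tilde f_{4.5}(u)\}$ for each $\sigma\in K$
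\State \textbf{Return} $K$ and $\hgt$
\end{algorithmic}
\end{algorithm}

A face is at least as high as its simplex, so $K_\lambda=\{\sigma:\hgt(\sigma)\ge\lambda\}$ is a subcomplex for every real $\lambda$.

\begin{theorem}[Computational Complexity]\label{thm:time}
With probability at least $1-n^{-2}$, Algorithm~\ref{alg:main} outputs $(n+N)e^{O(L^{0.96})}$ simplices and uses time and space $d(n+N)e^{O(L^{0.96})}=d(n+N)n^{o(1)}$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:filter}(i) and Chernoff's bound, it is overwhelming that at most $4\beta(Ae^{r^2})^{1/T}$ filters of a pool admit a given ball of radius $r$. The ball then has at most $(4\beta)^TAe^{r^2}\le A^2e^{r^2}$ keys. They can be listed after scanning the pools, whose size is $e^{O(L^{2/3})}$. Each drawn ball has $e^{r^2}\le nL$. By~\eqref{eq:ball} and Chernoff's bound, it is overwhelming that these numbers sum to at most $nL^{13}$. So a table is built in time $dnA^{O(1)}$ and has $nA^{O(1)}$ nonempty buckets. There are $L^{O(1)}$ tables, and an oracle query costs $dA^{O(1)}$.

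A key has at most $A^{3j}=\exp(O(L^{0.95}\ln L))$ hubs. Each set $V(b)$ or $V(\tau)$ involves $A^{O(1)}$ keys, so it contributes $e^{O(L^{0.96})}$ simplices. Each height needs $L^{O(1)}$ oracle queries. \qed
\end{proof}

\section{Theoretical Analysis}

Our main result makes no assumption on the data or on the dimension.

\begin{theorem}[Level sets]\label{thm:main}
With probability at least $1-n^{-2}$, the following hold for all real $\lambda\ge1$, where $g=f+\epsilon f_9$.
\begin{enumerate}
\item[(a)] Every simplex of $K_\lambda$ lies in $\{g\ge\lambda\}$. Every simplex of $K$ that lies in $\{f\ge\lambda\}$ belongs to $K_\lambda$.
\item[(b)] Every cycle of dimension less than $k$ in $\{f\ge\lambda\}$ is homologous in $\{g\ge\lambda\}$ to a cycle of $K_\lambda$.
\item[(c)] Every cycle of $J$ that is a boundary in $\{f\ge\lambda\}$ is a boundary in $K_\lambda$.
\end{enumerate}
\end{theorem}

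In degree zero, (c) says that vertices of $J$ joined in $\{f\ge\lambda\}$ are joined in $K_\lambda$. We first analyze the oracle, then map a fine net into $K$, and then prove the theorem.

\subsection{Density Evaluation}

\begin{proposition}[Oracle]\label{prop:oracle}
For each fixed $u\in\R^d$, it is overwhelming that
\[
\tilde f(u)\le e^{2\eta}\max\{f(u),\eta f_2(u)\},\qquad\text{and}\qquad \tilde f(u)\ge f(u)\ \text{ if } f(u)\ge1/2 .
\]
\end{proposition}

\begin{proof}
Consider one table at level $\lambda$. With probability $1-o(1)$, the key of $u$ exists and $\Phi$ is accurate for all pairs $(u,x)$ with $x\in X$. Given this, the filters of the key are independent and conditioned to select $u$.

Suppose that $f(u)\ge\lambda$. By~\eqref{eq:ball}, the number of balls containing $u$ is binomial with mean at least $(1-2/L)\beta$. With probability $1-o(1)$ we can fix $\lceil e^{-\eta/2}\beta\rceil$ of them. By Lemma~\ref{lem:filter}(ii), they are all in the bucket except with probability $T\beta e^{-L^{0.1}}=o(1)$. The table then votes yes, whether or not the bucket was truncated.

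Suppose instead that $f(u)<e^{-\eta}\lambda$ and $\eta f_2(u)<\lambda$. The binomial mean is now at most $e^{-\eta}(\beta+1)$. By Lemma~\ref{lem:filter}(iii), the expected size of the bucket is at most
\[
\frac{\beta+1}{\lambda}\cdot2LA\,(f_2(u)+1)=o(A^3).
\]
So the table votes no with probability $1-o(1)$.

In both cases the majority errs with probability $e^{-\Omega(\beta)}$. Take a union bound over $\Lambda$. The second case gives the upper bound. The first gives the lower bound, since $\Lambda$ meets $(e^{-\eta}f(u),f(u)]$ when $f(u)\ge1/2$. \qed
\end{proof}

\subsection{Mapping a Net into the Complex}

Let $Z=\Gamma(X\cup\{\text{vertices of }J\})$. This set is deterministic, has size $\exp(O(L^8))$, and appears only in the analysis. Fix a level $\lambda\in\Lambda$ and its table from line~2 of the algorithm. Let $\Sigma$ be the complex of all subsets of $\{z\in Z:f(z)\ge\lambda\}$ with at most $k+1$ points and diameter at most $5\delta$. It has $\exp(O(L^8))$ simplices. We assume that $\Phi$ is accurate for all pairs in $Z$.

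Call a vertex $z$ of $\Sigma$ \emph{crowded} if $B(z,R)$ contains at least $\lambda e^{R^2/4}$ data points for some $R\ge s$. Let $R(z)$ be the largest such radius; note that $R(z)=O(\sqrt L)$. Otherwise call $z$ \emph{quiet} and put $R(z)=s$. A data point is \emph{near} $z$ if it lies in $B(z,R(z))$, and \emph{far} otherwise. The \emph{intruders} of a crowded vertex are the drawn balls with far centers. The intruders of a quiet vertex are all drawn balls.

\begin{lemma}\label{lem:sample}
For each vertex $z$ of $\Sigma$, the following are overwhelming.
\begin{enumerate}
\item[(i)] The sum of $\pi_D(z)$ over the intruders $D$ of $z$ is at most $A^2$.
\item[(ii)] There is a set $\mathcal D(z)$ of $j$ drawn balls that contain $z$ and have near centers. If $z$ is quiet, it can be chosen so that the average $v(z)$ of the centers is within $\sqrt\eta/2$ of $M(z)$.
\end{enumerate}
\end{lemma}

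\begin{proof}
For $t>R(z)^2$, the ball $B(z,\sqrt t)$ contains at most $\min\{n,\lambda e^{t/4}\}$ data points. Writing $e^{-cy}=c\int_y^\infty e^{-ct}dt$ with $c=1/4$ and $c=1/2$, we get
\begin{equation}\label{eq:tails}
\sum_{x\text{ far}}e^{-\|x-z\|^2/4}\le\lambda(L+2),\qquad
\sum_{x\text{ far}}e^{-\|x-z\|^2/2}\le2\lambda e^{-s^2/4}\le\frac{\eta\lambda}4 .
\end{equation}
A quiet vertex has at most $\lambda e^{s^2/4}=\lambda L^{O(1)}$ near points. In either case, by~\eqref{eq:ball} and~\eqref{eq:tails}, the sum in (i) has mean at most $AL^{O(1)}$. Its terms are independent and lie in $[0,1]$, so Chernoff's bound gives (i).

By~\eqref{eq:ball} and~\eqref{eq:tails}, a drawn ball contains $z$ and has a near center with probability at least $\lambda/(2n)$. Except with probability $e^{-\Omega(\beta)}$, there are at least $\beta/4$ such balls. This settles (ii) for crowded $z$.

If $z$ is quiet, then $R(z)^2=s^2<\ln(nL)$. The centers of these balls are therefore independent samples from $w_z$ conditioned on $B(z,s)$. Let $M'\in B(z,s)$ be the mean of that distribution. By~\eqref{eq:tails},
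\[
\|M(z)-M'\|=\Bigl\|\sum_{x\text{ far}}w_z(x)(x-M')\Bigr\|\le\frac1\lambda\sum_{x\text{ far}}2\|x-z\|e^{-\|x-z\|^2}\le\frac\eta4 .
\]
Split the samples into $\lfloor\beta/(4j)\rfloor$ groups of size $j$. By Maurey's bound and Markov's inequality, each group has its average within $\sqrt\eta/4$ of $M'$ with probability at least $3/4$. It is overwhelming that some group does. \qed
\end{proof}

Fix a vertex $z_\sigma$ in each simplex $\sigma$ of $\Sigma$. The next lemma gives every simplex a key, in such a way that keys mixed along a chain of faces remain good.

\begin{lemma}\label{lem:keys}
Fix balls that satisfy Lemma~\ref{lem:sample} for all vertices. It is overwhelming that there are filters $b_t(\sigma)$ in pool $t$, for $t\le T$ and $\sigma\in\Sigma$, with the following property. For every chain $\sigma_1\subseteq\dots\subseteq\sigma_T$, with $z=z_{\sigma_1}$, the key $(b_1(\sigma_1),\dots,b_T(\sigma_T))$ admits $B(z,0)$, all balls of $\mathcal D(z)$, and fewer than $A^3$ intruders of $z$.
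\end{lemma}

\begin{proof}
Define the potential
\[
\Pi_t(\sigma)=\sum_{\sigma_1\subseteq\dots\subseteq\sigma_t=\sigma}\ \sum_D\pi_D(z_{\sigma_1})^{1-t/T},
\]
where $D$ ranges over the intruders of $z_{\sigma_1}$ admitted by all of $b_1(\sigma_1),\dots,b_t(\sigma_t)$. We reveal the pools in order and choose $b_t(\sigma)$ so that
\begin{itemize}
\item it admits $B(z,0)$ and all balls of $\mathcal D(z)$, for every $z\in\sigma$, and
\item $\Pi_t(\sigma)\le2^{(k+3)t}A^2$.
\end{itemize}
Suppose that the choices from earlier pools have been made. Try for $b_t(\sigma)$ a fresh filter conditioned to select $z_\sigma$. The first requirement concerns at most $(k+1)(j+1)$ balls, each within distance $1$ of $z_\sigma$. It holds with probability $1-o(1)$ by Lemma~\ref{lem:filter}(ii).

Since $\|z_{\sigma_1}-z_\sigma\|\le1$, Lemma~\ref{lem:filter}(iii) gives $\E\Pi_1(\sigma)\le A^2$ and, for $t>1$,
\[
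\E\Pi_t(\sigma)\le\sum_{\sigma'\subseteq\sigma}\Pi_{t-1}(\sigma')\le\tfrac14\,2^{(k+3)t}A^2 .
\]
So the second requirement holds with probability at least $3/4$. Each filter of pool $t$ is therefore suitable with probability at least $q/2$, and the pool contains none with probability at most $e^{-\beta/2}$. Take a union bound over $t$ and $\sigma$.

Finally, the number of intruders admitted by the key of a chain is at most $\Pi_T(\sigma_T)\le2^{(k+3)T}A^2<A^3$. \qed
\end{proof}

\begin{lemma}\label{lem:map}
Suppose that the conclusion of Lemma~\ref{lem:keys} holds. There are a subdivision $\Sigma'$ of $\Sigma$ and a simplicial map $\psi:\Sigma'\to K$ with the following properties. For $\sigma\in\Sigma$, let $S(\sigma)$ consist of the vertices of $\sigma$ and the images of the vertices of $\Sigma'$ in $\sigma$.
\begin{enumerate}
\item[(i)] $\conv S(\sigma)$ has diameter at most $L$, and $\max\{f,\eta f_{4.5}\}\ge e^{-\eta}\lambda$ on it.
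\item[(ii)] If $\sigma\subseteq\Gamma(\tau)$ for some $\tau\in J$, then $S(\sigma)\subseteq V(\tau)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $u\in|\Sigma|$ with barycentric coordinates $(u_z)$, put
\[
\sigma_t(u)=\Bigl\{z:\ u_z\ge\frac{T+1-t}{T(k+1)}\Bigr\},\qquad t=1,\dots,T.
\]
These are nonempty faces of any simplex containing $u$, and they form a chain. Let $b(u)$ be the key of this chain, and let $z=z_{\sigma_1(u)}$.

If $z$ is quiet, the bucket of $b(u)$ has fewer than $A^3$ balls. It is kept in full and contains $\mathcal D(z)$, so $v(z)$ is a hub. We put $\psi(u)=v(z)$.

If $z$ is crowded, some kept ball has a near center. Indeed, either the whole bucket is kept, including $\mathcal D(z)$, or $A^3$ balls are kept and they cannot all be intruders. We let $\psi(u)$ be this center. In both cases $\psi(u)$ is a hub of $b(u)$ and lies in $B(z,R(z))$.

Choose $\Sigma'$ so fine that each coordinate varies by less than $1/(T(k+1))$ on each of its simplices, and use this rule on its vertices. Property (ii) holds because $b(u)$ admits $B(z,0)$.

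For (i), suppose first that all vertices of $\sigma$ are quiet. By Lemma~\ref{lem:kde}(iii), each $z\in\sigma$ lies in $C(z_\sigma)$ and has $\|v(z)-M(z_\sigma)\|\le\sqrt\eta$. So $S(\sigma)$ is contained in the ball $C(z_\sigma)$, where $f\ge e^{-\eta}\lambda$.

Otherwise, let $z^*$ be a crowded vertex of $\sigma$ with the largest radius $R=R(z^*)$. Then $S(\sigma)\subseteq B(z^*,R+1)$. Since $R\ge s\ge100$, on this ball
\[
f_{4.5}\ge\lambda\exp\Bigl(\frac{R^2}4-\frac{(2R+1)^2}{4.5^2}\Bigr)\ge\lambda e^{R^2/20}\ge\frac\lambda\eta .
\]
Both balls have radius $O(\sqrt L)$, which proves (i).

It remains to check that $\psi$ is simplicial. Let $u,u'$ be vertices of one simplex of $\Sigma'$. They differ in at most $k+1$ coordinates, and each coordinate crosses at most one of the $T$ thresholds. Hence $b(u)$ and $b(u')$ differ in at most $k+1$ positions. The image of the simplex is thus a subset of $V(b(u))$, and its diameter is at most $L$ by (i). \qed
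\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Assume that Lemma~\ref{lem:map} applies at every level. Assume also that both oracles satisfy Proposition~\ref{prop:oracle} at every queried point; these points are independent of the oracles. Altogether this requires $\exp(O(L^8))$ overwhelming events. Let $\lambda\ge1$ and put
\[
\Omega=\bigl\{\max\{f,\eta f_{4.5}\}\ge e^{-3\eta}\lambda\bigr\}.
\]
Since $e^{6\eta}\max\{f,\eta f_9\}\le g$, we have $\{f\ge\lambda\}\subseteq\Omega\subseteq\{g\ge\lambda\}$.

\paragraph{Heights.}
By the lower bound in Proposition~\ref{prop:oracle},
\begin{equation}\label{eq:omega}
\text{every simplex of $K$ that lies in $\Omega$ belongs to $K_\lambda$.}
\end{equation}
Conversely, let $\sigma\in K_\lambda$. The upper bound gives $\max\{f,\eta f_9\}\ge e^{-5\eta}\lambda$ on $\Gamma(\sigma)$. By Lemma~\ref{lem:kde}, this function is at least $e^{-6\eta}\lambda$ on $\conv\sigma$, so $g\ge\lambda$ there. This proves (a).

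\paragraph{Reduction to a map.}
For (b) and (c) we may assume $\lambda\le n$. Gluing the simplices of a singular chain in $\{f\ge\lambda\}$ along equal faces gives a compact polyhedron $P$ and a map $\phi:P\to\{f\ge\lambda\}$. For (b), apply this to the given cycle and put $P_0=\emptyset$. For (c), apply it to a chain whose boundary is the given cycle. Then $P$ contains $P_0=|J'|$, where $J'\subseteq J$ consists of the simplices of the cycle and their faces, and $\phi=\iota$ on $P_0$.

In both cases $\dim P\le k$. It suffices to find a map $\Psi:P\to|K_\lambda|$ such that $\iota\Psi$ is homotopic to $\phi$ in $\Omega$, and $\Psi|_{P_0}$ is homotopic in $|K_\lambda|$ to the inclusion.

\paragraph{Moving to the net.}
For $p\in P$, let $t(p)=\min\{1,\operatorname{dist}(\phi(p),\phi(P_0))/\delta\}$, with $t=1$ if $P_0$ is empty. Put
\[
\phi'(p)=(1-t(p))\,\phi(p)+t(p)\,M(\phi(p)).
\]
By Lemma~\ref{lem:kde}(ii), $\phi'$ is homotopic to $\phi$ in $\{f\ge\lambda\}$. The two maps agree on $P_0$.

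We claim that $\phi'(p)$ is within $2\delta$ of $Z$. If $t(p)=1$, this follows from Lemma~\ref{lem:kde}(i) and Maurey's bound. Otherwise, $\phi(p)$ is within $\delta$ of a point $y\in\conv\tau$ with $\tau\in J'$. Then $\phi'(p)$ is within $\delta$ of $(1-t(p))y+t(p)M(\phi(p))$. The latter point is the mean of a distribution on $\tau\cup X$ whose mean squared distance from $\phi(p)$ is at most $(L+1)^2$. As $(L+1)^2/\ell\le\delta^2$, Maurey's bound proves the claim.

Triangulate $P$, subdividing $J'$, so finely that the image of each simplex under $\phi'$ has diameter at most $\delta$. Send each vertex $p$ to a point $\chi(p)\in Z$ within $2\delta$ of $\phi'(p)$. If $p\in P_0$, choose $\chi(p)$ in $\Gamma(\tau)$ for the smallest simplex $\tau\in J'$ containing $p$.

Take a level $\lambda'\in\Lambda\cap(e^{-2\eta}\lambda,e^{-\eta}\lambda]$, and use $\Sigma$, $\psi$, $S$ and $V$ for this level. By Lemma~\ref{lem:kde}, $f\ge e^{-\eta}\lambda$ within distance $5\delta$ of $\phi'(P)$. Hence $\chi$ is a simplicial map to $\Sigma$, and the straight-line homotopy from $\phi'$ to $\iota\chi$ stays in $\Omega$.

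\paragraph{Moving to the complex.}
Put $\Psi=\psi\chi$. By Lemma~\ref{lem:map}(i), each set $\conv S(\sigma)$ is contained in $\Omega$. So $\Psi$ maps into $|K_\lambda|$ by~\eqref{eq:omega}, and the straight-line homotopy from $\iota\chi$ to $\iota\Psi$ stays in $\Omega$. Thus $\iota\Psi$ is homotopic to $\phi$ in $\Omega$.

For a simplex $\varrho$ of the triangulated $P_0$, let $\tau_\varrho$ be the smallest simplex of $J'$ containing it. Then $\chi(\varrho)\subseteq\Gamma(\tau_\varrho)$. Both $\Gamma(\tau_\varrho)$ and $S(\chi(\varrho))$ are subsets of $V(\tau_\varrho)$, the latter by Lemma~\ref{lem:map}(ii). Both have diameter at most $L$ and convex hull in $\Omega$. So all their subsets of size at most $k+1$ are simplices of $K_\lambda$.

We apply the carrier lemma twice. With the sets $\Gamma(\tau_\varrho)$, it shows that the inclusion of $P_0$ is homotopic to $\chi|_{P_0}$ in $|K_\lambda|$. With the sets $S(\chi(\varrho))$, it shows that $\chi|_{P_0}$ is homotopic to $\Psi|_{P_0}$. This proves (b) and (c). \qed

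\subsection{Persistent Homology}

Part (b) of Theorem~\ref{thm:main} shows that no lasting feature is missed, and part (c) lets a second run remove spurious ones. Write $\rk_i(U\to U')$ for the rank of the map on $H_i$ induced by an inclusion.

\begin{corollary}\label{cor:rank}
Run Algorithm~\ref{alg:main} at bandwidth $h$ with an empty input complex, and let $J$ be the $(k-1)$-skeleton of the output, with its heights. Run it again at a bandwidth $h'\ge h$ with input $J$, obtaining $K$. With probability at least $1-1/n$, the total time is $dn^{1+o(1)}$, and for all $i<k$ and $\lambda,\mu\ge1$ with $\{g_h\ge\lambda\}\subseteq\{f_{h'}\ge\mu\}$,
\begin{align*}
\rk_i\bigl(\{f_h\ge\lambda\}\to\{g_{h'}\ge\mu\}\bigr)&\le\rk_i(J_\lambda\to K_\mu)\\
&\le\rk_i\bigl(\{g_h\ge\lambda\}\to\{f_{h'}\ge\mu\}\bigr).
\end{align*}
\end{corollary}

\begin{proof}
By (a) for both runs, $J_\lambda\subseteq K_\mu$. Take cycles in $\{f_h\ge\lambda\}$ whose classes are independent in $\{g_{h'}\ge\mu\}$. By (b) they are homologous there to cycles of $J_\lambda$, which are independent in $K_\mu$ by (a). Conversely, cycles of $J_\lambda$ that are independent in $K_\mu$ lie in $\{g_h\ge\lambda\}$, and by (c) they are independent in $\{f_{h'}\ge\mu\}$. \qed
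\end{proof}

Theorems~\ref{thm:time} and~\ref{thm:main}(b) also have a purely geometric consequence. For fixed $i$ and $\lambda\ge1$, we have $\rk_i(\{f\ge\lambda\}\to\{g\ge\lambda\})\le n^{1+o(1)}$ in every dimension.

\subsection{Mode Estimation}

Take $k=1$. Run the algorithm with $J=X$ and let $Y\supseteq X$ be the vertex set of the output. Run it again with $J=Y$. For $u,v\in Y$, let $\tilde m(u,v)$ be the largest $\lambda\ge1$ at which $u$ and $v$ are connected in the second complex, or $1$ if there is none.

\begin{corollary}[Cluster tree]\label{cor:tree}
With probability at least $1-1/n$, this takes time $dn^{1+o(1)}$ and
\[
m_f(u,v)\le\tilde m(u,v)\le\max\{m_g(u,v),1\}\qquad\text{for all }u,v\in Y.
\]
For every $z\in\R^d$ with $f(z)\ge1$, some $u\in Y$ has $m_g(z,u)\ge f(z)$. The highest vertex $u^*$ of the first run satisfies $g(u^*)\ge\max_{\R^d}f$.
\end{corollary}

\begin{proof}
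The two inequalities are parts (c) and (a) of Theorem~\ref{thm:main} for the second run. The other claims follow from (b) and (a) for the first run. \qed
\end{proof}

We obtain a Quick Shift forest by measuring distance as a drop in density, as in the merging rule of~\cite{tomato}. Order $Y$ by the heights $\tilde m(v,v)$, breaking ties arbitrarily. Given a tolerance $\gamma\ge0$, link each $v$ to a higher vertex $u$ that maximizes $\tilde m(v,u)$, provided that $\tilde m(v,v)-\tilde m(v,u)\le\gamma$. Kruskal's algorithm finds all links in almost linear time, if each component records its highest vertex in $Y$. Heights do not decrease along links, so the root $r(v)$ of the tree of $v$ satisfies
\begin{equation}\label{eq:root}
\tilde m(v,r(v))\ge\tilde m(v,v)-\gamma .
\end{equation}

\begin{theorem}[Mode estimation]\label{thm:modes}
Let $p\ge0$ be continuous and vanish at infinity, with a finite set $\mathcal M$ of positive local maxima. Suppose that the balls $B(x_0,r_0)$, $x_0\in\mathcal M$, are disjoint, and that $p(x_0)-p(z)\ge c_0\|z-x_0\|^2$ on each of them. Let $\nu,\Delta>0$ satisfy
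\[
\max\{\|f/\nu-p\|_\infty,\ \|g/\nu-p\|_\infty,\ 1/\nu\}\le\Delta<c_0r_0^2/6,
\]
and take $\gamma=2\Delta\nu$. On the event of Corollary~\ref{cor:tree}, the roots of height greater than $\Delta\nu$ are in bijection with $\mathcal M$, and each is within $2\sqrt{\Delta/c_0}$ of its mode.
\end{theorem}

\begin{proof}
Corollary~\ref{cor:tree} gives $|\tilde m/\nu-m_p|\le\Delta$ on $Y\times Y$. Each $x_0\in\mathcal M$ has $p(x_0)>6\Delta$, and hence $f(x_0)\ge1$. So it has a representative $u_0\in Y$ with $m_p(x_0,u_0)\ge p(x_0)-2\Delta$. Also, if $m_p(x_0,v)\ge p(x_0)-t$ with $t\le6\Delta$, then $\|v-x_0\|\le\sqrt{t/c_0}$, because a path that leaves $B(x_0,r_0)$ drops by at least $c_0r_0^2$.

Let $v$ be a root of height greater than $\Delta\nu$, so that $p(v)>0$. For $0<t<p(v)$, the component of $v$ in $\{p>t\}$ contains a local maximum. As $\mathcal M$ is finite, we can assign to $v$ a mode $x_0$ with $m_p(v,x_0)=p(v)$. If $p(v)<p(x_0)-4\Delta$, then $u_0$ is higher than $v$ and $m_p(v,u_0)=p(v)$, so $v$ would have a link. Hence $p(v)\ge p(x_0)-4\Delta$, which gives the distance bound.

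If two roots $v,v'$ had the same mode, then $m_p(v,v')=\min\{p(v),p(v')\}$, and the lower one would have a link. Finally, for any $x_0\in\mathcal M$, inequality~\eqref{eq:root} gives $m_p(x_0,r(u_0))\ge p(x_0)-6\Delta$. So $r(u_0)$ lies in $B(x_0,r_0)$. Its height is at least $(p(x_0)-3\Delta)\nu>\Delta\nu$, and its mode must be $x_0$. \qed
\end{proof}

In particular, let $X$ be an i.i.d.\ sample from a compactly supported $\alpha$-H\"older density $p$ with modes as above, with $d$ fixed. Use a bandwidth $h\to0$ with $nh^d/\ln n\to\infty$, and put $\nu=n(\pi h^2)^{d/2}$. With probability at least $1-1/n$, the normalized KDE has uniform error $O(h^\alpha+\sqrt{\ln n/(nh^d)})$, simultaneously for all $h>(\ln n/n)^{1/d}$~\cite{jiang-kde}. Applying this at $h$ and $9h$, we may take
\[
\Delta=O\Bigl(h^\alpha+\sqrt{\ln n/(nh^d)}+\epsilon\Bigr),
\]
with constants depending on $p$ and $d$. For $\epsilon=L^{-1/20}$, both the tree and the modes are consistent. The resulting rate is logarithmic, not minimax.

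\subsection{Assignment of Points to Modes}

The separation results of~\cite{jiang-qs,source} have the following worst-case counterpart, which needs no condition on the width of the valley.

\begin{corollary}[Separation]
On the event of Corollary~\ref{cor:tree}, let $x\in X$ have $f(x)>\gamma+1$. If every path from $x$ to a root $v$ meets $\{g<f(x)-\gamma\}$, then $x$ is not assigned to $v$.
\end{corollary}

\begin{proof}
By~\eqref{eq:root}, $\tilde m(x,r(x))\ge f(x)-\gamma>1$. So $x$ is joined to $r(x)$ in $K_{f(x)-\gamma}$, and Theorem~\ref{thm:main}(a) applies. \qed
\end{proof}

\section{Limitations}

Both the Gaussian tail and the change of bandwidth are tied to the state of near neighbor search.

\begin{proposition}\label{prop:barrier}
Define $f_h$ with the kernel $e^{-\|z-x\|^\rho/h^\rho}$, and let $C\ge1$. Suppose that a number in $[f_1(x),2f_C(x)]$ can be found for every data point $x$ in total time $dn^{1+o(1)}$. Let $c>C$ and $a=(C/c)^\rho$. Given $n$ red points and $m\le n^{1-a}/8$ blue points, one can then distinguish in time $dn^{1+o(1)}$ between the case that some red--blue pair is within distance $1$ and the case that all distances are at least $c$.
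\end{proposition}

\begin{proof}
Scale by $(aL)^{1/\rho}$ and repeat each blue point $\lceil7n^a\rceil$ times. There are at most $2n$ points. In the first case, some red point has $f_1\ge7$. In the second case, every red point has $f_C\le1+2n\cdot n^{-1}=3$. \qed
\end{proof}

For $\rho>2$, any constant $C$ would solve this gap version of closest pair on $m$ points in time $m^{1+O(c^{-\rho})}$. The best known exponent for large $c$ is $1+\Theta(c^{-2})$.

For $\rho=2$, the reduction handles about $m^{c^2/(c^2-C^2)}$ queries in amortized time $m^{o(1)}$. Hashing with query time $m^{o(1)}$ needs space $m^{(c^2/(c^2-1))^2-o(1)}$ in the model of~\cite{alrw}. For every $C<\sqrt2$, this is polynomially larger once $c$ is large. These comparisons are barriers for known methods, and not lower bounds for all algorithms.

\section{Conclusion}

The cluster tree of a Gaussian KDE, and a complex that approximates the homology of its superlevel sets, can be computed in almost linear time in any dimension. The only loss is an $\epsilon$ multiple of the estimate at nine times the bandwidth.

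Several questions remain. The factor is $2$ for density values and $9$ for the tree, while the hashing barrier is at $\sqrt2$. We do not know whether the overhead can be made polylogarithmic, or whether one complex of almost linear size can serve all homological degrees at once. Finally, in positive degree our time bound covers building the complex, but not the linear algebra needed to compute its homology.

\end{document}
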